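\documentclass[english]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\B{\mathbb{B}}
\newcommand\one{\mathbf{1}}
\newcommand\norm[1]{\Vert#1\Vert}
\newcommand\Mult{\textup{MULT}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Between approximate M- and S-stationarity in disjunctive optimization:
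minimal multiplier cones, one-branch qualification conditions, and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Mordukhovich-stationarity holds at every local minimizer of a disjunctive
optimization problem, while its counterpart for strong stationarity does not.
The two conditions differ only in the cone from which the multipliers are drawn,
and we ask how small this cone can be made.
First, a fixed-point argument yields necessary conditions with cones smaller
than the limiting normal cone, in the absence of any constraint qualification.
For products of planar disjunctions, we determine all blockwise cones with this property
and all minimal ones among them.
For a biactive complementarity constraint, one has to add a single ray
to the cone of strong stationarity, and any nonpositive ray will do.
Second, we deduce that a local minimizer of a problem with complementarity, vanishing,
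or switching constraints is Mordukhovich-stationary as soon as the
Mangasarian--Fromovitz constraint qualification holds for just one of its branches.
This fails for general orthodisjunctive problems.
Third, we prove a complexity dichotomy for complementarity constraints.
Among the necessary index-wise conditions which are at least as strong as
Clarke-stationarity, those implied by Mordukhovich-stationarity can be certified
approximately in polynomial time, and certifying any other one is PPAD-hard.
\end{abstract}

\noindent\textbf{MSC (2020):} 49J53, 68Q17, 90C30, 90C33, 90C46

\section{Introduction}\label{sec:intro}

This paper deals with first-order necessary conditions for the minimization of a smooth
function $f$ subject to
\begin{equation}\label{eq:constraints}
	F(x)\in\Gamma\coloneqq\bigcup_{j=1}^t\Gamma_j.
\end{equation}
Here, $F\colon\R^n\to\R^\ell$ is continuously differentiable, and the \emph{branches}
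$\Gamma_1,\ldots,\Gamma_t$ are convex polyhedra.
The study of such disjunctive constraints goes back to \cite{FKO}.
Prominent examples are complementarity constraints, see \cite{ScheelScholtes,Ye},
vanishing constraints, see \cite{AchtzigerKanzow}, switching constraints,
see \cite{MehlitzSwitching}, and reformulated cardinality constraints, see \cite{BKS}.
In each of them, the branches are products of intervals, so that the constraints are
orthodisjunctive in the sense of \cite{BCH}.
Moreover, $\Gamma$ is a product of subsets of $\R$ and $\R^2$ in these examples.

Approximate stationarity conditions are meant to hold at local minimizers without
any constraint qualification, see \cite{AHM} for nonlinear programs,
\cite{AHSS19,Ramos} for mathematical problems with complementarity constraints (MPCCs),
and \cite{JKMW,MehlitzAsymptotic} for more general constraints.
K\"aming and Mehlitz \cite{KM} showed that, for \eqref{eq:constraints}, approximate
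Mordukhovich-stationarity (AM-stationarity) of $\bar x$ amounts to the existence of
sequences with
\begin{equation}\label{eq:AK}
	x^k\to\bar x,\qquad \lambda^k\in K,\qquad
	\nabla f(x^k)+F'(x^k)^\top\lambda^k\to0,
\end{equation}
where $K$ is one fixed cone, the limiting normal cone to $\Gamma$ at $F(\bar x)$.
Inserting the regular normal cone instead, they obtained strict approximate strong
stationarity (SAS-stationarity).
They found that the latter may fail at local minimizers and asked for tractable conditions
which guarantee it.
Their work leads to a more basic question, which is the subject of the present paper:
\emph{for which cones $K$ does \eqref{eq:AK} hold at all local minimizers?}

Under constraint qualifications, several refinements of Mordukhovich-stationarity
(M-stationarity) are known, such as extended M-stationarity \cite{Gfrerer} and
$\mathcal Q_M$-stationarity \cite{BenkoGfrerer}.
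The work closest to ours is due to Harder \cite{Harder}.
Assuming the Guignard-type condition MPCC-GCQ, he proved that an M-multiplier of an MPCC
can be found on every prescribed branch, see also \cite{WangBiegler}.
More generally, he showed that each biactive pair of multipliers can be confined to the
union of the nonnegative quadrant and a prescribed unbounded curve, for instance a ray,
in the nonpositive one, and he treated vanishing constraints as well.
Thus, the cones which will turn out to be minimal for MPCCs are his.
His proof selects a convex combination of exact multipliers of all the branches.
Without a constraint qualification, such multipliers need not exist, and approximate
multipliers of different branches may be available only at different points,
see Example~\ref{ex:no_common}.

We therefore argue in the primal space.
In the usual penalty approach, multipliers are gradients of a penalty function.
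We show that this gradient can be replaced by \emph{any} continuous vector field which
satisfies a sign condition, provided minimization is replaced by Brouwer's fixed-point
theorem (Theorem~\ref{thm:field}).
Together with a matching family of test problems, this gives a complete classification of
the blockwise cones $K$ for which \eqref{eq:AK} is necessary, for a class of sets which
includes all products of planar disjunctions (Theorem~\ref{thm:classification}).
The minimal cones found in this way cannot be reduced further, not even by coupling
different blocks.
For constraints given by polyhedral variational inequalities, one of the two faces in the
normal cone formula from \cite{DR} can be fixed.
For an arbitrary set of type \eqref{eq:constraints}, a separate argument shows that the
limiting normal cone can be reduced whenever it differs from the regular one.

The smaller cones also have consequences for ordinary M-stationarity.
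Piecewise constraint qualifications, as in \cite{XuYe,Ye}, are imposed on all active
branches, of which there may be exponentially many.
For the example classes listed above, we prove that \emph{one branch suffices}
(Theorem~\ref{thm:one_branch}).
The resulting condition can hold although both the Guignard-type condition and
AM-regularity fail.
An example shows that the theorem does not extend to all orthodisjunctive problems.

Finally, we show that the stronger conditions have a computational price.
For MPCCs, we determine which of the necessary sign conditions can be certified in
polynomial time (Theorem~\ref{thm:dichotomy}).
Inside the cone of Clarke-stationarity, the threshold is exactly M-stationarity,
unless PPAD-complete problems are solvable in polynomial time.
Regarding the question from \cite{KM}, we give a sufficient condition for SAS-stationarity
which involves no constraint qualification, and we observe that the weakest condition on
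the constraints which guarantees SAS-stationarity is coNP-hard to check.

We proceed as follows.
Section~\ref{sec:notation} fixes the notation and collects some known facts.
In Section~\ref{sec:DP}, we introduce admissible multiplier cones and prove the fixed-point
principle as well as the classification.
The one-branch qualification condition is the topic of Section~\ref{sec:ODP}.
Section~\ref{sec:MPCC} specializes the results to MPCCs and establishes the complexity
dichotomy. We close with some remarks in Section~\ref{sec:final}.

\section{Notation and preliminaries}\label{sec:notation}

\subsection{Fundamental notation}

We write $\R_+$ and $\R_-$ for the nonnegative and nonpositive reals, and
$[n]\coloneqq\{1,\ldots,n\}$.
The unit vectors are $e^1,e^2,\ldots$, the all-ones vector is $\one$, and
$\supp(x)\coloneqq\{i\mid x_i\neq0\}$.
Norms and distances are Euclidean, and $\B_r$ is the closed ball of radius $r$ around the
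origin. The projection onto a closed convex set $D$ is denoted by $\Pi_D$.

A \emph{cone} is a nonempty set which is stable under multiplication with positive scalars,
and a \emph{ray} is a set $\R_+r$ with $r\neq0$.
A \emph{box cone} is a Cartesian product with factors from $\{0\}$, $\R_+$, $\R_-$,
and $\R$.
A \emph{disjunctive cone} is a finite union of convex polyhedral cones.
The polar and the dual cone of $\Omega\subset\R^\ell$ are
\[
	\Omega^\circ\coloneqq\{\lambda\mid\forall y\in\Omega\colon\,\lambda^\top y\leq0\},
	\qquad
	\Omega^*\coloneqq-\Omega^\circ.
\]
If $W$ is an open convex cone and $\lambda\in W^*\setminus\{0\}$, then $\lambda^\top y>0$
for all $y\in W$.
For a closed convex cone $D$, Moreau's decomposition states that
$y=\Pi_D(y)+\Pi_{D^\circ}(y)$ with orthogonal summands. In particular,
\begin{equation}\label{eq:moreau}
	\Pi_{D^\circ}(y)^\top y=\dist(y,D)^2.
\end{equation}

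\subsection{Variational analysis}

The regular and the limiting normal cone to a closed set $\Omega$ at $y\in\Omega$ are
denoted by $\widehat N_\Omega(y)$ and $N_\Omega(y)$, see \cite[Chapter~6]{RW}.
Both obey the product rule.
If $y$ locally minimizes a smooth function $\varphi$ over $\Omega$, then
$-\nabla\varphi(y)\in\widehat N_\Omega(y)$.

Let $\Gamma$ be as in \eqref{eq:constraints}, and fix $\bar y\in\Gamma$.
Throughout the paper, we use
\begin{equation}\label{eq:T}
	J\coloneqq\{j\in[t]\mid\bar y\in\Gamma_j\},\qquad
	T_j\coloneqq\R_+(\Gamma_j-\bar y)\quad(j\in J),\qquad
	T\coloneqq\bigcup_{j\in J}T_j.
\end{equation}
The tangent cone $T$ is disjunctive and agrees with $\Gamma-\bar y$ near the origin.
For $y\in T$, the cone $\widehat N_T(y)$ is the intersection of the cones
$T_j^\circ\cap\{y\}^\perp$ over all $j\in J$ with $y\in T_j$.
Hence, $\widehat N_T(\cdot)$ takes finitely many values, all of them convex polyhedral
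cones, and
\begin{equation}\label{eq:normals}
	\widehat N_\Gamma(\bar y)=T^\circ,\qquad
	N_\Gamma(\bar y)=N_T(0)=\bigcup_{y\in T}\widehat N_T(y),\qquad
	N_{\Gamma_j}(\bar y)=T_j^\circ.
\end{equation}

We will need Hoffman's error bound \cite{Hoffman} and Carath\'eodory's lemma,
see \cite[Lemma~1]{AHSS12}, in the following form.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item\label{item:hoffman}
	For a convex polyhedral cone $D\subset\R^\ell$ and $w\in\R^\ell$, there is $\kappa>0$
	such that $\dist(\lambda,D\cap\{w\}^\circ)\leq\kappa\max\{w^\top\lambda,0\}$
	for all $\lambda\in D$.
\item\label{item:caratheodory}
	For $v^1,\ldots,v^\ell\in\R^n$ and $\lambda\in\R^\ell$, there is
	$\tilde\lambda\in\R^\ell$ such that $\sum_i\tilde\lambda_iv^i=\sum_i\lambda_iv^i$,
	the family $\{v^i\}_{i\in\supp(\tilde\lambda)}$ is linearly independent, and
	$\tilde\lambda_i\lambda_i>0$ for all $i\in\supp(\tilde\lambda)$.
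\end{enumerate}
\end{lemma}

\section{Admissible multiplier cones for disjunctive optimization problems}\label{sec:DP}

We fix $\Gamma$ and $\bar y\in\Gamma$ and study all problems
\begin{equation}\label{eq:DP}\tag{DP}
	\min_x\quad f(x)\quad\text{s.t.}\quad F(x)\in\Gamma
\end{equation}
with arbitrary $n\in\N$ and continuously differentiable $f\colon\R^n\to\R$ and
$F\colon\R^n\to\R^\ell$.

\begin{definition}\label{def:admissible}
Let $K\subset\R^\ell$ be a closed cone.
\begin{enumerate}
\item A point $\bar x$ with $F(\bar x)=\bar y$ is \emph{approximately $K$-stationary}
	for \eqref{eq:DP} if there are sequences which satisfy \eqref{eq:AK}.
\item The cone $K$ is \emph{admissible} if, for all $n$, $f$, and $F$, every local
	minimizer $\bar x$ of \eqref{eq:DP} with $F(\bar x)=\bar y$ is approximately
	$K$-stationary.
\item The cone $K$ is \emph{minimal} if it is admissible and contains no other
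	admissible cone.
\end{enumerate}
\end{definition}

Admissibility depends on $\Gamma$ and $\bar y$ only through $T$.
The choice $K=N_\Gamma(\bar y)$ gives AM-stationarity and is admissible,
see \cite[Section~3]{KM}.
The choice $K=\widehat N_\Gamma(\bar y)$ is the definition of SAS-stationarity.
As usual, $\bar x$ is called M-stationary or strongly stationary (S-stationary) if
$\nabla f(\bar x)+F'(\bar x)^\top\lambda=0$ holds for some
$\lambda\in N_\Gamma(\bar y)$ or $\lambda\in\widehat N_\Gamma(\bar y)$, respectively.

\subsection{A fixed-point principle}

Our sufficient condition for admissibility rests on the following notion.

\begin{definition}\label{def:field}
A continuous map $\Lambda\colon\R^\ell\to\R^\ell$ is a \emph{multiplier field} for $T$ if
\[
	\Lambda(y)^\top y\geq0\quad\forall y\in\R^\ell,
	\qquad
	\Lambda(y)^\top y>0\quad\forall y\in\R^\ell\setminus T.
\]
\end{definition}

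For convex $T$, the map $\Pi_{T^\circ}$ is a multiplier field by \eqref{eq:moreau}.
It is the gradient of the quadratic penalty function.
In general, a multiplier field need not be a gradient.
If $\Lambda^i$ is a multiplier field for $T^i$, $i\in[q]$, then
$(y^1,\ldots,y^q)\mapsto(\Lambda^1(y^1),\ldots,\Lambda^q(y^q))$ is one for
$T^1\times\ldots\times T^q$.
Fields can therefore be constructed block by block.

Brouwer's theorem has long been used to derive multiplier rules, see e.g.\ \cite{Halkin}.
In the next proof, it is combined with a discrete version of the deformation argument from
critical point theory.

\begin{theorem}\label{thm:field}
A closed cone which contains the range of a multiplier field for $T$ is admissible.
\end{theorem}
\begin{proof}
Let $\Lambda$ be a multiplier field with values in the closed cone $K$, and let $\bar x$
be a local minimizer of \eqref{eq:DP} with $F(\bar x)=\bar y$.
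After translations, $\bar x=0$, $\bar y=0$, and $f(0)=0$.
Suppose that $0$ is not approximately $K$-stationary. Then there are $r,c>0$ such that
\begin{equation}\label{eq:noncritical}
	\norm{\nabla f(x)+F'(x)^\top\lambda}\geq c,
	\quad\forall x\in\B_r,\ \forall\lambda\in K.
\end{equation}
After reducing $r$, local minimality also gives
\begin{equation}\label{eq:locmin}
	x\in\B_r,\ F(x)\in T\quad\Longrightarrow\quad f(x)\geq0.
\end{equation}
Let $Y\subset\R^\ell$ be a closed ball which contains $F(\B_r)$.

Fix $k\in\N$ and set
\[
	L(x,y)\coloneqq f(x)+k\,\Lambda(y)^\top F(x).
\]
Since $k\Lambda(y)\in K$, we have $\norm{\nabla_xL}\geq c$ on $\B_r\times Y$ by
\eqref{eq:noncritical}.
As $\nabla_xL$ is uniformly continuous on this compact set, there is $m\in\N$ such that,
with $h\coloneqq r/m$,
\[
	\norm{\nabla_xL(x,y)-\nabla_xL(x',y)}\leq c/2
\]
whenever $x,x'\in\B_r$, $\norm{x-x'}\leq h$, and $y\in Y$.
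For $y\in Y$, we define
\[
	\xi^0(y)\coloneqq0,\qquad
	\xi^{i+1}(y)\coloneqq\xi^i(y)
		-h\,\frac{\nabla_xL(\xi^i(y),y)}{\norm{\nabla_xL(\xi^i(y),y)}},
	\quad i=0,\ldots,m-1.
\]
By induction, each $\xi^i$ is a well-defined continuous map from $Y$ to $\B_{ih}$.
The mean value theorem shows that each step lowers $L(\cdot,y)$ by at least $hc/2$.
In view of $L(0,y)=0$, we obtain
\[
	L(\xi^m(y),y)\leq-rc/2,\quad\forall y\in Y.
\]
By Brouwer's theorem, the continuous map $F\circ\xi^m\colon Y\to Y$ has a fixed point $y$.
The point $z^k\coloneqq\xi^m(y)\in\B_r$ satisfies $F(z^k)=y$ and, thus,
\begin{equation}\label{eq:fixed}
	f(z^k)+k\,\Lambda(F(z^k))^\top F(z^k)\leq-rc/2.
\end{equation}

Let $z\in\B_r$ be an accumulation point of $\{z^k\}_{k=1}^\infty$.
The second summand in \eqref{eq:fixed} is nonnegative, so $f(z)\leq-rc/2$.
Dividing \eqref{eq:fixed} by $k$ and passing to the limit gives
$\Lambda(F(z))^\top F(z)\leq0$, so $F(z)\in T$.
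This contradicts \eqref{eq:locmin}.
\end{proof}

The proof does not use polyhedrality. It applies to every closed set $\Gamma$ if $T$ is
replaced by $\Gamma-\bar y$.

For a first application, let $\Gamma$ be the graph of the normal cone mapping of a convex
polyhedron in $\R^d$, which models a variational inequality.
By \cite{DR}, there is a convex polyhedral cone $D$, the critical cone at $\bar y$,
such that
\begin{equation}\label{eq:VI}
	\begin{aligned}
	T&=\{(a,b)\in D\times D^\circ\mid a^\top b=0\},\\
	N_T(0)&=\bigcup_{E\subset E'\text{ faces of }D}(E'-E)^\circ\times(E'-E).
	\end{aligned}
\end{equation}
In optimality conditions, only the terms with $E'=D$ are needed.

\begin{corollary}\label{cor:VI}
For $T$ from \eqref{eq:VI}, the union of the cones $(D-E)^\circ\times(D-E)$ over all faces
$E$ of $D$ contains the range of a multiplier field and, hence, is admissible.
\end{corollary}
\begin{proof}
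Given $(a,b)$, let $z\coloneqq\Pi_D(a)$, $u\coloneqq\Pi_{D^\circ}(a)$,
$\sigma\coloneqq\max\{-z^\top b,0\}$, and
\[
	\Lambda(a,b)\coloneqq(u,\Pi_D(b)-\sigma z).
\]
This map is continuous.
The face $E\coloneqq D\cap\{u\}^\perp$ contains $z$, so
$\Lambda(a,b)\in(D-E)^\circ\times(D-E)$.
By \eqref{eq:moreau},
$\Lambda(a,b)^\top(a,b)=\dist(a,D)^2+\dist(b,D^\circ)^2+\sigma^2$.
This vanishes only if $a\in D$, $b\in D^\circ$, and $a^\top b\geq0$, i.e., only on $T$.
\end{proof}

\subsection{The position of AM- and SAS-stationarity}

The next lemma is our tool for showing that a cone is too small to be admissible.

\begin{lemma}\label{lem:test}
Let $K$ be admissible, and let $W$ be an open convex cone with $W\cap T=\emptyset$.
Then $K\cap W^*\neq\{0\}$. In particular, $T^\circ\subset K$.
\end{lemma}
\begin{proof}
Let $\{w^i\}_{i=1}^\infty$ be a dense sequence in $W$. For $n\in\N$, consider \eqref{eq:DP}
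with
\[
	f(x)\coloneqq-\sum_{i=1}^nx_i,\qquad
	F(x)\coloneqq\bar y+\sum_{i=1}^n\max\{x_i,0\}^2\,w^i.
\]
If $f(x)<0$, then $F(x)-\bar y\in W$. Hence, the origin is a local minimizer.
By admissibility, there are $x^k\to0$ and $\lambda^k\in K$ such that
$2\max\{x^k_i,0\}\,(\lambda^k)^\top w^i\to1$ for all $i\in[n]$.
Normalizing $\lambda^k$ for some large $k$, we get a unit vector $u^n\in K$ with
$(u^n)^\top w^i>0$ for all $i\in[n]$.
Every accumulation point of $\{u^n\}_{n=1}^\infty$ belongs to $K\cap W^*$.
For the last assertion, given $\lambda\in T^\circ\setminus\{0\}$, choose
$W\coloneqq\{y\mid\lambda^\top y>0\}$, for which $W^*=\R_+\lambda$.
\end{proof}

SAS-stationarity requires $w^\top\lambda^k\leq0$ for all $w\in T$ simultaneously.
Any single one of these inequalities can be added to AM-stationarity.
The proof uses the tilting argument familiar from nonsmooth mean value inequalities,
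cf.\ \cite{Zagrodny}.

\begin{proposition}\label{prop:one_direction}
For each $w\in T$, the cone $N_\Gamma(\bar y)\cap\{w\}^\circ$ is admissible.
\end{proposition}
\begin{proof}
Normalize a local minimizer as in the proof of Theorem~\ref{thm:field}, and choose $r>0$
with \eqref{eq:locmin}. For $k\in\N$, let
\[
	\varphi_k(x,s,y)\coloneqq f(x)+\norm{x}^2+\tfrac k2\norm{F(x)+sw-y}^2,
	\qquad
	m_k\coloneqq\min_{x\in\B_r,\,y\in T}\varphi_k(x,0,y)\leq0.
\]
The $x$-components of the associated minimizers accumulate only at points with
$F(x)\in T$, so \eqref{eq:locmin} yields $m_k\to0$.
Thus, $\eta_k\coloneqq(1/k-m_k)^{1/2}\to0$.

Let $(x^k,s_k,y^k)$ minimize $\varphi_k(x,s,y)-\eta_ks$ over
$\B_r\times[0,\eta_k]\times T$.
The point $(0,\eta_k,\eta_kw)$ has the value $-\eta_k^2<m_k$.
Consequently, $s_k>0$ and $\varphi_k(x^k,s_k,y^k)\leq\eta_ks_k-\eta_k^2\leq0$.
Every accumulation point $x$ of $\{x^k\}_{k=1}^\infty$ therefore satisfies $F(x)\in T$ and
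$f(x)+\norm x^2\leq0$, which shows $x^k\to0$.
With $\lambda^k\coloneqq k(F(x^k)+s_kw-y^k)$, the optimality conditions with respect to
$x$, $y$, and $s$ give
\[
	\nabla f(x^k)+F'(x^k)^\top\lambda^k=-2x^k,\qquad
	\lambda^k\in\widehat N_T(y^k),\qquad
	w^\top\lambda^k\leq\eta_k
\]
for all large $k$, where the last one uses $s_k>0$.
Only finitely many polyhedral cones $\widehat N_T(y^k)$ occur.
By Lemma~\ref{lem:tools}\,\ref{item:hoffman}, there are
$\tilde\lambda^k\in\widehat N_T(y^k)\cap\{w\}^\circ$ with
$\tilde\lambda^k-\lambda^k\to0$.
In view of \eqref{eq:normals}, these multipliers prove the claim.
\end{proof}

\begin{corollary}\label{cor:position}
The intersection of all admissible cones is $\widehat N_\Gamma(\bar y)$.
Furthermore, the following statements are equivalent.
\begin{enumerate}
\item\label{item:convex} The cone $T$ is convex.
\item\label{item:AM_min} The cone $N_\Gamma(\bar y)$ is minimal.
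\item\label{item:SAS_adm} The cone $\widehat N_\Gamma(\bar y)$ is admissible.
\end{enumerate}
\end{corollary}
\begin{proof}
The first assertion follows from Lemma~\ref{lem:test} and
Proposition~\ref{prop:one_direction}.

$[\ref{item:convex}\Longrightarrow\ref{item:AM_min}]$:
The admissible cone $N_\Gamma(\bar y)$ equals $T^\circ$, so it is minimal by
Lemma~\ref{lem:test}.

$[\ref{item:AM_min}\Longrightarrow\ref{item:SAS_adm}]$:
Proposition~\ref{prop:one_direction} forces $N_\Gamma(\bar y)\subset\{w\}^\circ$ for all
$w\in T$, i.e., $N_\Gamma(\bar y)=T^\circ$.

$[\ref{item:SAS_adm}\Longrightarrow\ref{item:convex}]$:
A point $y\in\conv T\setminus T$ would lie in an open convex cone disjoint from $T$.
Lemma~\ref{lem:test} would then give $\lambda\in T^\circ$ with $\lambda^\top y>0$,
which is impossible.
\end{proof}

\subsection{Classification of admissible cones}

For the following class of cones, Theorem~\ref{thm:field} and Lemma~\ref{lem:test} match.

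\begin{definition}\label{def:gaps}
A disjunctive cone $S\subset\R^d$ has \emph{convex gaps} if $\conv S\setminus S$ is the
union of a finite, possibly empty, family of pairwise disjoint convex cones which are open
in $\R^d$. The members of this family are the \emph{gaps} of $S$.
\end{definition}

Every disjunctive cone in $\R$ or $\R^2$ has convex gaps.
This is clear if the cone is convex.
The complement of a nonconvex disjunctive cone $S\subset\R^2$ consists of finitely many
disjoint open sectors.
Those with an angle less than $\pi$ lie in $\conv S$ and are the gaps, while the others are
disjoint from $\conv S$.
Table~\ref{tab:blocks} lists the standard examples.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
constraint & $S$ & $S^\circ$ & dual cones of the gaps\\
\hline
complementarity & $\max\{y_1,y_2\}=0$ & $\R^2_+$ & $\R^2_-$\\
vertical compl. & $\max\{y_1,\ldots,y_d\}=0$ & $\R^d_+$ & $\R^d_-$\\
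vanishing & $y_2\geq0,\ y_1y_2\leq0$ & $\{0\}\times\R_-$ & $\R^2_+$\\
or & $\min\{y_1,y_2\}\leq0$ & $\{0\}$ & $\R^2_+$\\
reform.\ cardinality & $y_2\geq0,\ y_1y_2=0$ & $\{0\}\times\R_-$
	& $\R^2_+$, $\R_-\times\R_+$\\
switching & $y_1y_2=0$ & $\{0\}$ & the four closed quadrants\\
\hline
\end{tabular}
\caption{Disjunctive cones with convex gaps ($d\geq2$).}
\label{tab:blocks}
\end{table}

We call a family of rays a \emph{transversal} for $S$ if the dual cone of each gap of $S$
contains one of its members.

\begin{theorem}\label{thm:classification}
Let $T=T^1\times\ldots\times T^q$, where each $T^i\subset\R^{d_i}$ has convex gaps, and let
$K=K^1\times\ldots\times K^q$ with closed cones $K^i\subset\R^{d_i}$.
\begin{enumerate}
\item\label{item:admissible}
	The cone $K$ is admissible if and only if, for each $i\in[q]$,
	\begin{equation}\label{eq:criterion}
		(T^i)^\circ\subset K^i
		\qquad\text{and}\qquad
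		K^i\cap U^*\neq\{0\}\ \text{ for every gap $U$ of $T^i$}.
	\end{equation}
\item\label{item:minimal}
	The cone $K$ is minimal if and only if each $K^i$ is the union of $(T^i)^\circ$ and
	the rays of an inclusion-minimal transversal for $T^i$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{item:admissible}
$[\Longrightarrow]$:
Lemma~\ref{lem:test} gives $\prod_i(T^i)^\circ=T^\circ\subset K$.
For a gap $U$ of $T^i$, we apply the lemma to $W\coloneqq\{y\mid y^i\in U\}$.
The elements of $W^*$ have their $i$-th block in $U^*$ and vanish elsewhere, so
$K^i\cap U^*\neq\{0\}$.

$[\Longleftarrow]$:
For each gap $U$ of $T^i$, pick a nonzero $r_U\in K^i\cap U^*$, and define
\[
	\Lambda^i(y)\coloneqq\Pi_{(T^i)^\circ}(y)
		+\sum_{U\text{ gap of }T^i}\dist(y,\R^{d_i}\setminus U)\,r_U,
	\quad\forall y\in\R^{d_i}.
\]
This map is continuous and vanishes on $T^i$.
Outside the closed convex cone $\conv T^i$, only the first term is nonzero, and
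$\Lambda^i(y)^\top y>0$ by \eqref{eq:moreau}.
For $y$ in a gap $U$, the vector $\Lambda^i(y)$ is a positive multiple of $r_U$, and
$r_U^\top y>0$.
Hence, $\Lambda^i$ is a multiplier field for $T^i$ with values in $K^i$.
Theorem~\ref{thm:field}, applied to the product of these fields, shows that $K$ is
admissible.

\ref{item:minimal}
$[\Longrightarrow]$:
By \ref{item:admissible}, $K$ contains a cone of the stated form, and that cone is
admissible. By minimality, it equals $K$.

$[\Longleftarrow]$:
The cone $K$ is admissible by \ref{item:admissible}.
Let $K'\subset K$ be any admissible cone, not necessarily a product, and fix
$\lambda=(\lambda^1,\ldots,\lambda^q)\in K\setminus\{0\}$.
We need to show $\lambda\in K'$.
For each $i\in[q]$, we first construct a compact convex set $P^i$ such that
\begin{equation}\label{eq:Pi}
	P^i\cap K^i=\{\lambda^i\},\qquad
	\min_{p\in P^i}p^\top y\leq0,\quad\forall y\in T^i.
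\end{equation}
If $\lambda^i\in(T^i)^\circ$, we take $P^i\coloneqq\{\lambda^i\}$.
Otherwise, $\R_+\lambda^i$ is a member of the transversal.
As the latter is inclusion-minimal, there is a gap $U$ such that $U^*$ contains this member
and no other. Pick $u\in U$ and set
\[
	P^i\coloneqq\{p\in U^*\mid u^\top p=u^\top\lambda^i\}.
\]
Since $U$ is open, we have $u^\top\lambda^i>0$, the set $P^i$ is compact, and
$\R_+P^i=U^*$.
Due to $u\in\conv T^i$, the set $P^i$ does not meet $(T^i)^\circ$.
This proves the first property in \eqref{eq:Pi}.
A point $y\in T^i$ does not belong to $U$, so separation yields a nonzero $p\in U^*$ with
$p^\top y\leq0$. After scaling, $p\in P^i$, which proves the second property.

Let $P\coloneqq P^1\times\ldots\times P^q$.
Then $P\cap K=\{\lambda\}$, and, in particular, $0\notin P$. Hence,
\[
	W\coloneqq\{y\mid\forall p\in P\colon\,p^\top y>0\}
\]
is a nonempty open convex cone with closure $P^*$.
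As $\R_+P$ is closed and convex, $W^*=P^{**}=\R_+P$.
By \eqref{eq:Pi}, $W$ is disjoint from $T$.
Lemma~\ref{lem:test} shows that the cone $K'$ meets $P$.
Due to $K'\cap P\subset K\cap P=\{\lambda\}$, we conclude $\lambda\in K'$.
\end{proof}

\section{A one-branch qualification condition for orthodisjunctive optimization problems}
\label{sec:ODP}

In this section, all branches $\Gamma_j$ are products of closed intervals.
The cones $T_j$, $T_j^\circ$, and $\widehat N_T(y)$ are then box cones.
Additionally, we assume that
\begin{equation}\label{eq:assumption}
	T=T^1\times\ldots\times T^q,\quad\text{where each $T^i$ has convex gaps.}
\end{equation}
This holds at every $\bar y\in\Gamma$ if $\Gamma$ is a product of subsets of $\R$ and
$\R^2$. It covers any combination of equations, inequalities, and the constraints from
Table~\ref{tab:blocks}.

\begin{proposition}\label{prop:branch}
Under \eqref{eq:assumption}, the cone $N_\Gamma(\bar y)\cap N_{\Gamma_j}(\bar y)$ is
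admissible for every $j\in J$.
\end{proposition}
\begin{proof}
Write $T_j=B^1\times\ldots\times B^q$ with box cones $B^i\subset T^i$.
By \eqref{eq:normals} and the product rule, the cone in question is the product of the
cones $K^i\coloneqq N_{T^i}(0)\cap(B^i)^\circ$.
We verify \eqref{eq:criterion}. The inclusion $(T^i)^\circ\subset K^i$ is clear.

Let $U$ be a gap of $T^i$.
As a union of box cones, $T^i$ is invariant under the connected group of positive diagonal
matrices.
The same is true for $\conv T^i\setminus T^i$ and, thus, for its connected component $U$.
Consequently, the closed convex cone $\cl U$ is stable under setting coordinates to zero,
which makes it a box cone.
Hence, $U=\intr\cl U$ is a product with factors from $(0,\infty)$, $(-\infty,0)$,
and $\R$.

The products $U$ and $B^i$ are disjoint, so their factors are disjoint in some
coordinate $m$.
Up to a reflection, the $m$-th factor of $U$ is $(0,\infty)$, and that of $B^i$ lies in
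$\R_-$. This gives $e^m\in U^*\cap(B^i)^\circ$.
Take a point of $U$ and set its $m$-th coordinate to zero.
The resulting point $y\in\cl U\setminus U$ belongs to $\conv T^i$ but to no gap, so
$y\in T^i$.
All points near $y$ with a positive $m$-th coordinate lie in $U$ and, thus, outside $T^i$.
Therefore, $e^m\in\widehat N_{T^i}(y)\subset N_{T^i}(0)$, and $e^m\in K^i\cap U^*$ follows.
\end{proof}

For $j\in J$, the system $F(x)\in\Gamma_j$ consists of ordinary equations and inequalities.
We recall two of its standard constraint qualifications in dual form, see \cite{QiWei}.

\begin{definition}\label{def:CQ}
Let $F(\bar x)=\bar y$ and $j\in J$.
A vector $\lambda\in N_{\Gamma_j}(\bar y)\setminus\{0\}$ with $F'(\bar x)^\top\lambda=0$ is
called \emph{abnormal}. Branch $j$ satisfies
\begin{enumerate}
\item the Mangasarian--Fromovitz constraint qualification (MFCQ) at $\bar x$ if there is no
	abnormal vector;
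\item the constant positive linear dependence condition (CPLD) at $\bar x$ if, for each
	abnormal vector $\lambda$, the family $\{\nabla F_i(x)\}_{i\in\supp(\lambda)}$ is
	linearly dependent for all $x$ near $\bar x$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:one_branch}
Let \eqref{eq:assumption} hold, and let $\bar x$ be a local minimizer of \eqref{eq:DP} with
$F(\bar x)=\bar y$.
If one branch $j\in J$ satisfies MFCQ or, more generally, CPLD at $\bar x$, then $\bar x$
is M-stationary with a multiplier from $N_\Gamma(\bar y)\cap N_{\Gamma_j}(\bar y)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:branch}, \eqref{eq:AK} holds with
$K\coloneqq N_\Gamma(\bar y)\cap N_{\Gamma_j}(\bar y)$.
This cone is a finite union of box cones, so the modification from
Lemma~\ref{lem:tools}\,\ref{item:caratheodory} does not lead out of $K$.
We may thus assume that $\{\nabla F_i(x^k)\}_{i\in\supp(\lambda^k)}$ is linearly
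independent for every $k$.

Suppose that $\{\lambda^k\}_{k=1}^\infty$ is unbounded.
Along a subsequence, $\norm{\lambda^k}\to\infty$ and
$\lambda^k/\norm{\lambda^k}\to\lambda$.
The limit $\lambda$ is abnormal, and $\supp(\lambda)\subset\supp(\lambda^k)$ for all large
$k$ in this subsequence. This contradicts CPLD.
Hence, $\{\lambda^k\}_{k=1}^\infty$ has an accumulation point $\lambda\in K$, and
$\nabla f(\bar x)+F'(\bar x)^\top\lambda=0$ follows.
\end{proof}

The hypothesis concerns a single nonlinear program of our choice.
Let us compare it with two weak constraint qualifications for M-stationarity.
The generalized Guignard constraint qualification (GGCQ) from \cite{FKO} requires that the
tangent cone to the feasible set at $\bar x$ and the cone $\{d\mid F'(\bar x)d\in T\}$ have
the same polar. For MPCCs, it is MPCC-GCQ.
AM-regularity requires that all limits of vectors $F'(x^k)^\top\lambda^k$ with
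$x^k\to\bar x$ and $\lambda^k\in N_\Gamma(\bar y)$ belong to
$F'(\bar x)^\top N_\Gamma(\bar y)$, see \cite{KM,MehlitzAsymptotic}.

\begin{example}\label{ex:independent}
Consider the constraints $x_2^2-x_1\leq0$ and $0\leq x_1\perp x_2\geq0$ at
$\bar x\coloneqq0$, i.e.,
\[
	F(x)\coloneqq(x_2^2-x_1,-x_1,-x_2),\qquad
	\Gamma\coloneqq(\R_-\times\R_-\times\{0\})\cup(\R_-\times\{0\}\times\R_-).
\]
We have $F'(x)^\top\lambda=(-\lambda_1-\lambda_2,\,2x_2\lambda_1-\lambda_3)$, so the first
branch satisfies MFCQ, and Theorem~\ref{thm:one_branch} applies.
The feasible set is $\R_+\times\{0\}$, whereas the linearized cone contains $(0,1)$.
Hence, GGCQ fails.
For $x^k\coloneqq(0,1/k)$ and $\lambda^k\coloneqq(k,-k-1,0)\in N_\Gamma(0)$, we find
$F'(x^k)^\top\lambda^k=(1,2)$.
However, $F'(0)^\top\lambda=(1,2)$ and $\lambda_1\geq0$ force $\lambda_2<0$ and
$\lambda_3<0$, so that $\lambda\notin N_\Gamma(0)$. Hence, AM-regularity fails as well.
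\end{example}

The next example, which uses a special ordered set of type two, shows that
\eqref{eq:assumption} cannot be dropped.

\begin{example}\label{ex:SOS2}
Consider \eqref{eq:DP} on $\R^4$ with
\[
	f(x)\coloneqq-x_1+x_2+x_3-x_4,\qquad
	F(x)\coloneqq(x_1^2+x_2-x_3-x_4^2,\,x),
\]
and $\Gamma_j\coloneqq\{0\}\times\{y\in\R^4_+\mid\supp(y)\subset\{j,j+1\}\}$, $j=1,2,3$.
We index the components of $F$ by $0,\ldots,4$.
The feasible set is $\R_+(0,1,1,0)$, so the origin is the unique minimizer. From
\[
	F'(0)^\top\lambda=(\lambda_1,\,\lambda_2+\lambda_0,\,\lambda_3-\lambda_0,\,\lambda_4),
	\qquad
	N_{\Gamma_2}(0)=\{\lambda\mid\lambda_2\leq0,\ \lambda_3\leq0\},
\]
we see that the second branch satisfies MFCQ.
Stationarity requires $\lambda_1=\lambda_4=1$ and $\lambda_2+\lambda_3=-2$.
But a vector $\lambda\in\widehat N_\Gamma(y)$ satisfies $\lambda_1\leq0$ if $y\in\Gamma_1$,
$\lambda_4\leq0$ if $y\in\Gamma_3$, and $\lambda_2=\lambda_3=0$ for all other $y\in\Gamma$.
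By \eqref{eq:normals}, the origin is not M-stationary.
\end{example}

\section{Application to complementarity-constrained optimization}\label{sec:MPCC}

We now turn to
\begin{equation}\label{eq:MPCC}\tag{MPCC}
	\min_x\quad f(x)\quad\text{s.t.}\quad
	g(x)\leq0,\quad h(x)=0,\quad 0\leq G(x)\perp H(x)\geq0,
\end{equation}
where all functions are continuously differentiable, and $g$, $h$, $G$, $H$ have $m$, $p$,
$q$, $q$ components. This is \eqref{eq:DP} with
\[
	F\coloneqq(g,h,-G_1,-H_1,\ldots,-G_q,-H_q),\qquad
	\Gamma\coloneqq\R^m_-\times\{0\}^p\times C^q,
\]
where $C\coloneqq C_1\cup C_2$, $C_1\coloneqq\{0\}\times\R_-$, and
$C_2\coloneqq\R_-\times\{0\}$.
For a feasible point $\bar x$, let
$I_{00}\coloneqq\{i\in[q]\mid G_i(\bar x)=H_i(\bar x)=0\}$ be the biactive set.
Given closed cones $K_i\subset\R^2$, $i\in I_{00}$, we consider the multipliers
$\lambda=(\lambda_g,\lambda_h,\lambda_G,\lambda_H)$ with
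\begin{subequations}\label{eq:MPCC_cone}
\begin{align}
	\label{eq:weak}
	&\lambda_g\geq0,\quad\lambda_g^\top g(\bar x)=0,\quad
	(\lambda_G)_iG_i(\bar x)=(\lambda_H)_iH_i(\bar x)=0,\quad\forall i\in[q],\\
	\label{eq:biactive}
	&\bigl((\lambda_G)_i,(\lambda_H)_i\bigr)\in K_i,\quad\forall i\in I_{00}.
\end{align}
\end{subequations}
Strong, Mordukhovich-, Clarke-, and weak stationarity correspond to the cones
\[
	K_{\textup S}\coloneqq\R^2_+,\quad
	K_{\textup M}\coloneqq\R^2_+\cup C,\quad
	K_{\textup C}\coloneqq\R^2_+\cup\R^2_-,\quad
	K_{\textup W}\coloneqq\R^2.
\]

\subsection{The strongest approximate stationarity conditions}

\begin{theorem}\label{thm:MPCC}
The cone defined by \eqref{eq:MPCC_cone} is admissible if and only if each $K_i$ contains
$\R^2_+$ and a ray from $\R^2_-$.
It is minimal if and only if each $K_i$ is the union of $\R^2_+$ and exactly one such ray.

In particular, let $\bar x$ be a local minimizer of \eqref{eq:MPCC}, and let
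$\theta_i\in[0,1]$, $i\in I_{00}$, be arbitrary.
Then \eqref{eq:AK} holds with multipliers $\lambda^k$ which satisfy \eqref{eq:weak} and
\begin{equation}\label{eq:theta}
	\min\{(\lambda^k_G)_i,(\lambda^k_H)_i\}\geq0
	\quad\text{or}\quad
	(1-\theta_i)(\lambda^k_G)_i=\theta_i(\lambda^k_H)_i,
	\qquad\forall i\in I_{00}.
\end{equation}
\end{theorem}
\begin{proof}
The cone $T$ is the product of one copy of $C$ for each $i\in I_{00}$ and of convex cones
whose polars are described by \eqref{eq:weak}.
We have $C^\circ=\R^2_+$, and the only gap of $C$ is $\intr\R^2_-$.
Now apply Theorem~\ref{thm:classification}.
Condition \eqref{eq:theta} corresponds to the rays spanned by $-(\theta_i,1-\theta_i)$.
\end{proof}

For $\theta_i\in\{0,1\}$, condition \eqref{eq:theta} sharpens AM-stationarity from
\cite{AHSS19,KM,Ramos}.
Its exact version under MPCC-GCQ is due to \cite{Harder}.
The following example explains why the convex combinations used there are unavailable in our
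setting.

\begin{example}\label{ex:no_common}
The origin is the only feasible point of
\[
	\min_x\quad-x_1-x_2\quad\textup{s.t.}\quad(x_1-x_2)^2\leq0,\quad0\leq x_1\perp x_2\geq0.
\]
The residual in \eqref{eq:AK} is
$\bigl(-1+2\lambda_g(x_1-x_2)-\lambda_G,\ -1-2\lambda_g(x_1-x_2)-\lambda_H\bigr)$,
where $\lambda_g\geq0$. Suppose that its norm is less than $1$.
The sign condition $\lambda_G\geq0$ of one branch then forces $x_1>x_2$, while the sign
condition $\lambda_H\geq0$ of the other one forces $x_1<x_2$.
Thus, no point carries approximate multipliers of both branches.
\end{example}

Let us return to the question from \cite{KM} of when a local minimizer is SAS-stationary.
We fix the branch on which $G_i\geq0$ and $H_i=0$ for all $i\in I_{00}$; the other active
branches result from interchanging $G_i$ and $H_i$.
For $i\in I_{00}$, let $D_i$ be the convex cone of all $\lambda$ which satisfy
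\eqref{eq:weak}, $(\lambda_G)_{i'}\geq0$ for all $i'\in I_{00}$, and $(\lambda_G)_i=0$.
Approximate $D_i$-stationarity is the approximate Karush--Kuhn--Tucker condition of the
branch problem from which the constraint $G_i\geq0$ has been deleted.

\begin{corollary}\label{cor:SAS}
A local minimizer of \eqref{eq:MPCC} which is not approximately $D_i$-stationary for any
$i\in I_{00}$ is SAS-stationary.
\end{corollary}
\begin{proof}
Use \eqref{eq:theta} with $\theta_i\coloneqq0$ for all $i$.
Each $\lambda^k$ belongs to $\widehat N_\Gamma(F(\bar x))$ or to some $D_i$.
By assumption, the latter happens for only finitely many $k$.
\end{proof}

In contrast, an exact condition on the constraints cannot be tractable unless
$\textup P=\textup{NP}$.

\begin{proposition}\label{prop:coNP}
Given linear constraints of type \eqref{eq:MPCC} with $q=1$, it is coNP-hard to decide
whether the origin is SAS-stationary for every objective function for which it is a local
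minimizer.
\end{proposition}
\begin{proof}
By \cite{FHW}, it is NP-complete to decide whether a directed graph contains
vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$, for four given distinct
vertices.
After adding the arcs $\alpha\coloneqq(t_1,s_2)$ and $\beta\coloneqq(t_2,s_1)$, this is the
question whether some simple directed cycle contains both $\alpha$ and $\beta$.
Let $Z$ be the cone of nonnegative circulations, which is generated by the incidence
vectors of the simple directed cycles.
Consider the constraints $x\in Z$ and $0\leq x_\alpha\perp x_\beta\geq0$.
As they are linear, Farkas' lemma shows that the origin is SAS-stationary if and only if
$\nabla f(0)\in Z^*$.

If no simple cycle contains both arcs, then all generating rays of $Z$ are feasible, so
local minimality of the origin implies $\nabla f(0)\in Z^*$.
If a simple cycle with arc set $E$ contains both, let
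$f(x)\coloneqq\sum_{a\notin E}x_a-x_\alpha$.
This function is negative at the incidence vector of $E$, so $\nabla f(0)\notin Z^*$.
It is nonnegative at the incidence vector of every other simple cycle, and each feasible
point is a nonnegative combination of the latter.
Hence, the origin is a minimizer which is not SAS-stationary.
\end{proof}

\subsection{The complexity of computing multipliers}

Penalty methods produce approximate M-multipliers, see \cite{JKMW}, whereas the proof of
Theorem~\ref{thm:field} relies on a fixed point.
To show that this difference is inherent, we consider the favorable situation in which the
data are linear, a minimizer is known, and the problem is well conditioned.

\begin{definition}\label{def:MULT}
For a fixed closed cone $K\subset\R^2$, the problem $\Mult(K)$ is the following.
The input consists of $R\in\N$, written in unary, and rational $c\in\R^n$ and
$A\in\R^{(m+2q)\times n}$ with entries in $[-R,R]$. It is promised that
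\begin{equation}\label{eq:promise}
	c^\top x+R\dist(Ax,\R^m_-\times C^q)\geq0,\quad\forall x\in\R^n.
\end{equation}
The task is to find a rational vector
$\lambda=(\gamma,\lambda^1,\ldots,\lambda^q)\in\R^m_+\times(\R^2)^q$ with
\[
	\norm{c+A^\top\lambda}\leq1/R,\qquad
	\dist(\lambda^i,K)\leq1/R,\quad\forall i\in[q].
\]
\end{definition}

Condition \eqref{eq:promise} says that the origin minimizes $c^\top x$ subject to
$Ax\in\R^m_-\times C^q$, and that $R$ is an exact penalty parameter.
By Theorem~\ref{thm:MPCC} and rounding, every instance has a solution if $K$ contains
$\R^2_+$ and a ray from $\R^2_-$. We call such a cone $K$ admissible as well.

Our reduction starts from the following result of Chen, Deng, and Teng \cite{CDT}, stated
for costs instead of payoffs.
Given rational matrices $P,Q\in[0,1]^{d\times d}$, it is PPAD-hard to find probability
vectors $u,v\in\R^d$ with
\begin{equation}\label{eq:Nash}
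	u^\top Pv\leq\min_{i\in[d]}(Pv)_i+\frac1d,\qquad
	v^\top Qu\leq\min_{i\in[d]}(Qu)_i+\frac1d.
\end{equation}

\begin{theorem}\label{thm:dichotomy}
Let $K\subset\R^2$ be admissible, and assume that each of the two open quadrants in which
the coordinates have opposite signs is contained in $K$ or disjoint from $K$.
\begin{enumerate}
\item\label{item:easy}
	If $K$ contains $K_{\textup M}$, $\R\times\R_+$, or $\R_+\times\R$, then $\Mult(K)$ can
	be solved in polynomial time.
\item\label{item:hard}
	Otherwise, $\Mult(K)$ is PPAD-hard, even for instances in which the origin is the
	unique minimizer and all branches satisfy MFCQ there.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{item:easy}
We use the standard gradient method for a quadratic penalty function.
The three listed cones are $N_{C'}(0)$ for $C'\in\{C,C_1,C_2\}$.
Choose $C'$ with $N_{C'}(0)\subset K$, and let $\Gamma'\coloneqq\R^m_-\times(C')^q$.
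Due to $C'\subset C$ and \eqref{eq:promise},
\[
	\varphi(x)\coloneqq c^\top x+\tfrac12\dist(Ax,\Gamma')^2\geq-R^2/2,
	\quad\forall x\in\R^n.
\]
Let $\beta\coloneqq n(m+2q)R^2\geq\norm A^2$ and $x^0\coloneqq0$.
For $k=0,1,\ldots$, choose a point $y^k\in\Gamma'$ nearest to $Ax^k$, and set
\[
	\zeta^k\coloneqq Ax^k-y^k,\qquad
	\rho^k\coloneqq c+A^\top\zeta^k,\qquad
	x^{k+1}\coloneqq x^k-\rho^k/\beta.
\]
Then $\zeta^k\in\widehat N_{\Gamma'}(y^k)\subset\R^m_+\times K^q$ and
\[
	\varphi(x^{k+1})\leq c^\top x^{k+1}+\tfrac12\norm{Ax^{k+1}-y^k}^2
	\leq\varphi(x^k)-\norm{\rho^k}^2/(2\beta).
\]
Since $\varphi(x^0)=0$, we get $\sum_k\norm{\rho^k}^2\leq\beta R^2$.
Hence, $\norm{\rho^k}\leq1/R$ for some $k\leq\beta R^4$, and $\zeta^k$ is a solution.
The point $y^k$ results from $Ax^k$ by setting some components to zero.
If $\Delta$ is a common denominator of the data, then $(\beta\Delta^2)^kx^k$ is, therefore,
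integral. Moreover, $\norm{x^k}\leq kR$, so all numbers have polynomial length.

\ref{item:hard}
As $K$ is closed and contains $\R^2_+$ but neither of the two half-planes, the assumption
gives $K\subset K_{\textup C}$.
Since $K_{\textup M}\not\subset K$, we may assume $(-1,0)\notin K$, interchanging the
coordinates if necessary.
By closedness, there is a constant $L\in\N$ such that
$K\subset\R^2_+\cup\{(\mu,\nu)\mid L\nu\leq\mu\leq0\}$.
Thus, each $(\mu,\nu)\in K$ satisfies
\begin{equation}\label{eq:K_props}
	\mu\geq-L|\nu|,\qquad\nu<0\ \Longrightarrow\ \mu\leq0.
\end{equation}

Given $P,Q\in[0,1]^{d\times d}$, let $E\in\R^{d\times d}$ be the all-ones matrix, and set
\begin{equation}\label{eq:M}
	q\coloneqq2d,\qquad\delta\coloneqq\frac1{20d},\qquad
	M\coloneqq\begin{pmatrix}4E&E+P\\E+Q&4E\end{pmatrix}\in[1,4]^{q\times q}.
\end{equation}
By Lemma~\ref{lem:game}, it suffices to compute $\tilde w\in\R^q_+$ such that
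\begin{equation}\label{eq:LCP}
	(M\tilde w)_i\geq1-\delta\quad\forall i\in[q],\qquad
	(M\tilde w)_i\leq1+\delta\quad\forall i\in\supp(\tilde w).
\end{equation}
Let $\eta\coloneqq\delta/(8L)$, $R\coloneqq24q/(\eta\delta)$, and
$\varepsilon\coloneqq1/R$. Note that $R$ is an integer of order $d^3$.
We consider the problem
\begin{equation}\label{eq:instance}
	\begin{aligned}
	\min_{a,b\in\R^q,\,\tau\in\R}\quad&\tau+\varepsilon\one^\top(a+b)\\
	\text{s.t.}\quad&-\one^\top a-\tau\leq0,\\
	&(Me^j-\one)^\top a-\eta b_j-\tau\leq0,\quad\forall j\in[q],\\
	&0\leq a\perp b\geq0.
	\end{aligned}
\end{equation}
All branches satisfy MFCQ at the origin, because increasing $\tau$ strictly decreases the
first $q+1$ constraint functions and leaves $(a,b)$ unchanged.

Let us verify the promise.
Write the first $q+1$ constraints as $\psi(a,b)\leq\tau$, where $\psi$ is a maximum of
linear forms, and let $0\leq a\perp b\geq0$.
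If $a=0$, the first form vanishes.
If $a_j>0$, then $b_j=0$, and the form with index $j$ is nonnegative.
Hence, $\psi(a,b)\geq0$, and the origin is the unique minimizer of \eqref{eq:instance}.
The function $\psi(a,b)+\varepsilon\one^\top(a+b)$ is Lipschitz continuous with constant
$4q+1$.
Thus, if $\varrho$ denotes the distance in \eqref{eq:promise} at an arbitrary point
$(a,b,\tau)$, then this function is at least $-(4q+1)\varrho$, while
$\tau\geq\psi(a,b)-\varrho$.
Now, \eqref{eq:promise} follows from $R\geq4q+2$.

Consider any solution of $\Mult(K)$ for this instance.
Denote the multipliers of the first $q+1$ constraints by $(\gamma_0,w)\in\R_+\times\R^q_+$
and those of $-a$ and $-b$ by $\mu,\nu\in\R^q$.
With $\sigma\coloneqq\gamma_0+\one^\top w$, the three blocks of the residual are
\[
	\varepsilon\one+Mw-\sigma\one-\mu,\qquad
	\varepsilon\one-\eta w-\nu,\qquad
	1-\sigma,
\]
and all their entries have modulus at most $\varepsilon$.
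In particular, $w_i\leq\sigma\leq2$ for all $i\in[q]$.
For each $i\in[q]$, there is $(\mu_i',\nu_i')\in K$ within distance $\varepsilon$ of
$(\mu_i,\nu_i)$, and we obtain
\[
	|(Mw)_i-1-\mu_i'|\leq4\varepsilon,\qquad|\eta w_i+\nu_i'|\leq3\varepsilon.
\]
The first property in \eqref{eq:K_props} yields
\[
	(Mw)_i-1\geq-4\varepsilon-L(2\eta+3\varepsilon)
	\geq-\delta/4-7L\varepsilon\geq-\delta/2.
\]
If $w_i>3\varepsilon/\eta$, then $\nu_i'<0$, and the second property yields
$(Mw)_i-1\leq4\varepsilon\leq\delta$.
Let $\tilde w$ result from $w$ by setting all components $w_i\leq3\varepsilon/\eta$ to zero.
Then $0\leq(Mw-M\tilde w)_i\leq12q\varepsilon/\eta=\delta/2$ for all $i\in[q]$, so
$\tilde w$ satisfies \eqref{eq:LCP}.
\end{proof}

The assumption on the two quadrants holds for every cone $K\subset K_{\textup C}$.
It also holds for every condition that is invariant under separate positive rescaling of
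$G_i$ and $H_i$.
The half-planes in assertion~\ref{item:easy} merely describe the Karush--Kuhn--Tucker
conditions of one branch.
They are not contained in $K_{\textup C}$, which leads to the following characterization of
M-stationarity.

\begin{corollary}\label{cor:threshold}
Unless all problems in PPAD can be solved in polynomial time, $K_{\textup M}$ is the
smallest admissible cone $K\subset K_{\textup C}$ for which $\Mult(K)$ can be solved in
polynomial time.
For each of the minimal cones $K=\R^2_+\cup\R_+r$, $r\in\R^2_-\setminus\{0\}$, the problem
$\Mult(K)$ is PPAD-hard.
\end{corollary}

In particular, an approximate M-multiplier and a multiplier of a prescribed branch are both
easy to find, but it is PPAD-hard to find one vector which serves both purposes, although
such a vector always exists.

\section{Final remarks}\label{sec:final}

For products of disjunctive cones with convex gaps, we have located the exact boundary
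between the blockwise approximate stationarity conditions which are necessary for optimality
and those which are not.
For MPCCs, SAS-stationarity misses this boundary by one ray per biactive index.
The stronger conditions imply that a constraint qualification on one branch is enough for
M-stationarity, while M-stationarity itself marks the limit of efficient certification.

Several questions remain open.
We have not classified the admissible cones which couple different blocks, nor those for
cones $T$ without convex gaps.
Example~\ref{ex:SOS2} shows that new phenomena occur in the latter case, and it would be
interesting to characterize the orthodisjunctive sets for which
Theorem~\ref{thm:one_branch} holds.
Theorem~\ref{thm:dichotomy} does not cover cones which contain only a part of a quadrant
with mixed signs.
Finally, since Theorem~\ref{thm:field} needs no polyhedrality, it can also be applied to
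second-order and semidefinite cone complementarity constraints, for which the minimal cones
remain to be determined.

\appendix
\section{Appendix}

The following lemma is an approximate variant of the classical passage from bimatrix games
to linear complementarity problems, cf.\ \cite{LemkeHowson}.

\begin{lemma}\label{lem:game}
Let $M$ and $\delta$ be given by \eqref{eq:M}, and let
$\tilde w=(\tilde u,\tilde v)\in\R^d_+\times\R^d_+$ satisfy \eqref{eq:LCP}.
Then $\alpha\coloneqq\one^\top\tilde u$ and $\beta\coloneqq\one^\top\tilde v$ are positive,
and $u\coloneqq\tilde u/\alpha$ and $v\coloneqq\tilde v/\beta$ satisfy \eqref{eq:Nash}.
\end{lemma}
\begin{proof}
For $i\in[d]$, we have
\[
	(M\tilde w)_i=4\alpha+\beta+(P\tilde v)_i,\qquad
	(M\tilde w)_{d+i}=\alpha+4\beta+(Q\tilde u)_i.
\]
By symmetry, we may assume $\alpha\geq\beta$.
As \eqref{eq:LCP} excludes $\tilde w=0$, there is an index in $\supp(\tilde u)$, which
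gives $4\alpha+\beta\leq1+\delta$.
Any index of the second block gives $2\alpha+4\beta\geq1-\delta$.
Together, these inequalities yield $7\beta\geq1-3\delta$, so $\alpha\geq\beta\geq1/10$.
For $i\in\supp(\tilde u)$ and $i'\in[d]$, condition \eqref{eq:LCP} implies
$(P\tilde v)_i\leq(P\tilde v)_{i'}+2\delta$.
Dividing by $\beta$, we find $(Pv)_i\leq(Pv)_{i'}+1/d$.
Averaging over $i$ with the weights $u_i$ proves the first inequality in \eqref{eq:Nash},
and the second one follows in the same way.
\end{proof}

\end{document}
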